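\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Local Linear Convergence\\ of Alternating Minimization for Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Anandkumar, Jain and Netrapalli stated that alternating between $\ell_1$ minimization and least squares recovers an overcomplete RIP dictionary at a linear rate, from one fixed set of samples, when started within $O(1/s^2)$ of it, where $s$ is the sparsity. We give a short, elementary proof with the same assumptions and the same rate. The contraction follows from one column of the normal equations, and the only result we quote is the scalar Bernstein inequality. The theorem is false for the algorithm exactly as printed, so we make two corrections and justify each by a counterexample: the constraint radius is enlarged, and the samples are rescaled to a common length. The rescaling can be skipped when the coefficients are bounded by $\sqrt{s}$. The same proof widens the basin of attraction to order $s^{-3/2}$ and, in dimension $d$, raises the admissible sparsity from order $d^{1/6}$ to order $d^{1/5}$.
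\end{abstract}

\section{Introduction}

In sparse coding one observes $n$ samples, the columns of
\[
Y=A^*X^*,\qquad A^*\in\R^{d\times r},\quad X^*\in\R^{r\times n},
\]
where every column of $X^*$ has $s$ non-zero entries. Both factors are unknown, and the dictionary $A^*$ may be overcomplete, that is, $r>d$. A standard heuristic, which goes back to the method of optimal directions~\cite{EAH}, computes sparse coefficients for the current dictionary, refits the dictionary by least squares, and repeats.

The main theorem of Agarwal, Anandkumar, Jain and Netrapalli~\cite[Theorem~3.1]{AAJN} is a local convergence guarantee for this heuristic. It allows the same samples to be used in every iteration, and it allows coefficients that are neither centered nor bounded away from zero. The purpose of this paper is to prove it simply.

\subsection{Summary of Results}

We keep assumptions (A1)--(A7) of~\cite{AAJN}, including the initial error $\epsilon_0=1/(2592s^2)$ and the rate $\epsilon_{t+1}/\epsilon_t=25050\mu_1s^3/\sqrt d$. We show that, with probability at least $1-\delta$, every column of the $t$-th iterate is within $\epsilon_t$ of the true column, up to sign. The bound stated in~\cite{AAJN} is $\sqrt2\,\epsilon_t$, with probability $1-2\delta$.

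We do not prove this for the algorithm exactly as printed in~\cite{AAJN}, because that statement is false. Section~\ref{sec:counter} gives two separate reasons. First, the printed $\ell_1$ program can be infeasible, so we enlarge its radius. Second, a few very large coefficients can spoil the stated rate even when every program is feasible, so we rescale the samples to a common length before starting. The proof also covers the algorithm without rescaling. For coefficients bounded by $M$, it then needs $\max(1,M^2/s)$ times as many samples as the rescaled algorithm, which is no additional assumption when $M\le\sqrt s$.

The proof consists of two short lemmas and a deterministic calculation. A single nonnegative matrix $W$, built from $X^*$, bounds the coefficients and the errors of all iterations entry by entry. Randomness is therefore needed only to estimate the entries of two fixed matrices, $X^*X^{*\top}$ and $WW^\top$. The normal equations turn these estimates into a contraction.

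\subsection{Related Work}

\paragraph{The original analysis:}
The closest work is~\cite{AAJN}; our references are to its four-author arXiv text. We take three ideas from it. The update can be written as $A^*(I+B)$, the diagonal of $B$ is harmless after normalization, and confining the errors to the true support makes one event serve for all iterations. That proof uses eleven lemmas, a recovery theorem of Cand\`es~\cite{Candes} and a matrix concentration theorem~\cite{Vershynin}. It controls $B$ through a Schur complement formula for the inverse Gram matrix and through spectral bounds on randomly selected submatrices, obtained by conditioning. We use none of these steps, and we know of no other proof of the theorem.

\paragraph{Other analyses of alternating schemes:}
Ruetz and Schnass~\cite{RS} obtain a basin of radius of order $1/\log r$ for the least squares update, with thresholding as the sparse solver. They assume random signs, magnitudes bounded below and fresh samples in each iteration. They too combine operator norm bounds with columnwise bounds, and they treat the inverse Gram matrix by a Neumann series. Arora et al.~\cite{AGMM} and Chatterji and Bartlett~\cite{CB} analyze gradient updates with fresh samples. Liang et al.~\cite{LZFZ} treat square dictionaries, and Christie et al.~\cite{CMNPT} analyze an averaging scheme for orthonormal ones. None of these results contains the theorem studied here.

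\paragraph{Borrowed tools:}
For $\ell_1$ recovery with a perturbed matrix, a radius proportional to the length of the sample appears in Herman and Strohmer~\cite{HS}. Our proof of Lemma~\ref{lem:sparse} is the usual block argument of compressed sensing~\cite{Candes}, in the short form of~\cite[Chapter~6]{FR}. The integral identity in the proof of Lemma~\ref{lem:gram} is a standard device for self-normalized sums; see~\cite{GGM}. Separating the diagonal of a linear system from the rest is the classical Jacobi splitting.

\paragraph{Notation:}
For a matrix $B$, we write $B_p$ for its $p$-th column, $B_{qp}$ for an entry and $B^+$ for its pseudo-inverse. If $B$ is square, $B_p^\circ$ is $B_p$ with its $p$-th entry set to zero. An inequality such as $|X|\le W$ is entrywise, and $\succeq$ is the semidefinite order. The symbol $\norm{\cdot}$ denotes the Euclidean or the spectral norm. Recall that $|X|\le W$ implies $\norm X\le\norm W$, and that the norm of a symmetric matrix is at most its largest absolute row sum.

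\section{Algorithm}

\begin{algorithm}[h]
\caption{Alternating minimization with a relative constraint radius}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $Y$, initial dictionary $A(0)$, accuracies $\epsilon_t$, sparsity $s$.
\STATE Replace each $Y_i$ by $\sqrt s\,Y_i/\norm{Y_i}$.
\FOR{$t=0,1,2,\ldots$}
\STATE For each $i$, put $\tau_i=\sqrt s\,\epsilon_t\norm{Y_i}$ and let $\widehat X_i$ minimize $\norm{x}_1$ subject to $\norm{Y_i-A(t)x}\le2\tau_i$.
\STATE Obtain $X_i(t+1)$ from $\widehat X_i$ by setting to zero the entries of magnitude at most $9\tau_i$.
\STATE Obtain $A(t+1)$ from $YX(t+1)^+$ by scaling each column to unit length.
\ENDFOR
\end{algorithmic}
\end{algorithm}

After step~1 we have $\tau_i=s\epsilon_t$. Thus steps~4 and~5 are those of~\cite{AAJN}, with the same threshold $9s\epsilon_t$. (We apply the threshold to magnitudes, as in their definition of the thresholding function.) The two changes are step~1 and the radius, which is $2s\epsilon_t$ in place of $\epsilon_t$. The proof in~\cite{AAJN} already treats the noise level as being of order $s\epsilon_t$. Ties in step~3 may be broken arbitrarily.

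\section{Main results and their proofs}

\subsection{Assumptions}

The assumptions are those of~\cite{AAJN}. The columns of $A^*$ have unit length, $\delta\in(0,1)$, and $c_2,c_3$ are universal constants. Any $c_2\ge37$ and $c_3\ge5000$ will do.

\begin{itemize}
\item[(A1)] \textbf{Restricted isometry:} $0.9\norm v^2\le\norm{A^*v}^2\le1.1\norm v^2$ for every $2s$-sparse $v$.
\item[(A2)] \textbf{Spectral norm:} $\norm{A^*}<\mu_1\sqrt{r/d}$.
\item[(A3)] \textbf{Coefficient values:} The non-zero entries of $X^*$ are i.i.d., independent of the supports, with second moment $1$ and magnitude at most $M$.
\item[(A4)] \textbf{Supports:} The supports of the columns of $X^*$ are independent, uniformly random subsets of size $s$, and $s<d^{1/6}/(c_2\mu_1^{1/3})$.
\item[(A5)] \textbf{Sample size:} $n\ge c_3\max(r^2,rM^2s)\log(2r/\delta)$.
\item[(A6)] \textbf{Initialization:} $\min_{z=\pm1}\norm{zA_p(0)-A_p^*}<1/(2592s^2)$ for every $p$.
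\item[(A7)] \textbf{Accuracies:} $\epsilon_0=1/(2592s^2)$ and $\epsilon_{t+1}=(25050\mu_1s^3/\sqrt d)\,\epsilon_t$.
\end{itemize}

From the numerical conditions in (A4), (A6) and (A7), we use only that the initial error is at most $\epsilon_0$ and that
\begin{equation}\label{eq:params}
\epsilon_t\le\frac1{2000s^{3/2}},\qquad
\kappa:=\frac{4100\mu_1s^{5/2}}{\sqrt d}\le\frac{\epsilon_{t+1}}{\epsilon_t}\le\frac12 .
\end{equation}
Since $\norm{A^*}\ge1$, assumption (A2) and $\kappa\le1/2$ also give $r>d/\mu_1^2\ge40s$.

\subsection{Guarantees for Alternating Minimization}

\begin{theorem}[Local linear convergence]\label{thm:main}
Assume (A1)--(A7). With probability at least $1-\delta$, every step of Algorithm~\ref{alg} is well defined and
\[
\min_{z=\pm1}\norm{zA_p(t)-A_p^*}\le\epsilon_t\qquad\text{for all }t\ge0\text{ and }1\le p\le r.
\]
The same holds with step~1 omitted, provided that also $n\ge c_3(M^2/s)\,r^2\log(2r/\delta)$.
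\end{theorem}

\paragraph{Remarks:}
Because only~\eqref{eq:params} is used, one may instead take $\epsilon_0=1/(2000s^{3/2})$ and $\epsilon_{t+1}=\kappa\epsilon_t$ whenever $\kappa\le1/2$. For constant $\mu_1$, this permits $s$ of order $d^{1/5}$. When step~1 is performed, the proof uses neither the bound $M$ nor the second moment in (A3), and $n\ge c_3r^2\log(2r/\delta)$ samples are enough.

\subsection{From Local Convergence to Complete Recovery}

The event in Theorem~\ref{thm:main} does not depend on $A(0)$, so the initial dictionary may be computed from the same samples. If an initialization achieves (A6) with probability $1-\delta'$, the iterates converge to $A^*$, up to signs, with probability at least $1-\delta-\delta'$. For incoherent dictionaries, Agarwal et al.\ use the initializations of~\cite{AAN,AGM} in this way. Their assumption (B5) for the first of these already asks for at least a constant times $M^2r^2\log(2r/\delta)$ samples. Up to that constant, step~1 is therefore unnecessary in their application.

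\subsection{Overview of Proof}

If step~1 is performed, we rescale the columns of $X^*$ along with those of $Y$, so that $Y=A^*X^*$ still holds. Consider one iteration, and write $X=X(t+1)$ and $\Delta=X^*-X$. If $X$ has full row rank, then
\begin{equation}\label{eq:update}
YX^+=A^*(I+B),\qquad\text{where } B=\Delta X^+\text{ satisfies } B\,XX^\top=\Delta X^\top .
\end{equation}
Multiplication by $A^*$ can cost a factor $\mu_1\sqrt{r/d}$, so we must gain a factor $1/\sqrt r$ in the off-diagonal part $B_p^\circ$. The gain is available because two atoms rarely occur in the same sample. To express this, define the \emph{envelope}
\[
W_{pi}=\begin{cases}\max\bigl(|X^*_{pi}|,\ \norm{X_i^*}/\sqrt s\bigr)&\text{if }X^*_{pi}\ne0,\\ 0&\text{otherwise.}\end{cases}
\]
Clearly $|X^*|\le W$. The first lemma says that $W$ also bounds the error.

\begin{lemma}[Sparse recovery]\label{lem:sparse}
If $\norm{A_p(t)-A_p^*}\le\epsilon_t$ for every $p$, then the programs in step~3 are feasible and $|\Delta|\le20s\epsilon_tW$.
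\end{lemma}

The second lemma does not involve the iterates. Let $m=ns/r$, the expected number of samples that use a given atom.

\begin{lemma}[Gram matrices]\label{lem:gram}
In either case of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\begin{equation}\label{eq:gram}
X^*X^{*\top}\succeq\frac m2I,\qquad (WW^\top)_{pp}\le3m,\qquad (WW^\top)_{qp}\le\frac{3ms}r\qquad\text{for all }q\ne p.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\subsection{Detailed Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assume~\eqref{eq:gram}; the rest is deterministic. Negating a column of $A^*$ and the matching row of $X^*$ preserves $Y$, $W$, (A1), (A2) and~\eqref{eq:gram}, so we may take $z=1$ throughout (A6). Suppose inductively that $\norm{A_p(t)-A_p^*}\le\epsilon_t$ for every $p$. Put $\eta=20s\epsilon_t$. Then $\eta\sqrt s\le1/100$ by~\eqref{eq:params}, and Lemma~\ref{lem:sparse} gives
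\begin{equation}\label{eq:env}
|\Delta|\le\eta W,\qquad |X|\le1.01\,W .
\end{equation}

We first bound $B$ as a whole. The row sums of $WW^\top$ are at most $6ms$, so $\norm\Delta\le\eta\sqrt{6ms}$. The $r$-th singular value of $X$ is therefore at least $\sqrt{m/2}-\eta\sqrt{6ms}\ge\sqrt m/2$. Hence~\eqref{eq:update} applies, and
\begin{equation}\label{eq:crude}
G:=XX^\top\succeq\frac m4I,\qquad \norm B\le\norm\Delta\,\norm{X^+}\le5\eta\sqrt s\le\frac1{20}.
\end{equation}

Next we bound $B_p^\circ$. Let $H=\Delta X^\top$. By~\eqref{eq:env}, we have $|G|\le\frac43WW^\top$ and $|H|\le\frac43\eta WW^\top$, so~\eqref{eq:gram} gives
\[
\norm{G_p^\circ}\le\frac{4ms}{\sqrt r},\qquad\norm{H_p^\circ}\le\eta\,\frac{4ms}{\sqrt r}.
\]
The $p$-th column of the normal equations $BG=H$ reads
\begin{equation}\label{eq:key}
G_{pp}B_p=H_p-BG_p^\circ .
\end{equation}
Erase the $p$-th coordinate on both sides and use~\eqref{eq:crude}. This gives
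\[
\norm{B_p^\circ}\le\frac{\norm{H_p^\circ}+\norm B\,\norm{G_p^\circ}}{G_{pp}}
\le\frac4m\,(\eta+5\eta\sqrt s)\,\frac{4ms}{\sqrt r}\le\frac{96\,\eta s^{3/2}}{\sqrt r}.
\]

Finally, the $p$-th column of $A^*(I+B)$ is $(1+B_{pp})(A_p^*+v)$, where $v=A^*B_p^\circ/(1+B_{pp})$ and $1+B_{pp}\ge19/20$. By (A2),
\[
\norm v\le\frac{20}{19}\cdot\mu_1\sqrt{\frac rd}\cdot\frac{96\cdot20\,s^{5/2}\epsilon_t}{\sqrt r}\le\frac{\kappa\epsilon_t}2<1 .
\]
So $A_p^*+v$ is non-zero, and scaling it to unit length moves it by at most $\norm v$. Therefore
\[
\norm{A_p(t+1)-A_p^*}\le2\norm v\le\kappa\epsilon_t\le\epsilon_{t+1},
\]
which completes the induction. \qed

\section{Counterexamples}\label{sec:counter}

This section explains the two corrections and is not used in the proof. Both examples work for any values of the constants $c_2$ and $c_3$.

\begin{proposition}[The printed radius is too small]
For every $s\ge2$ there is an instance of (A1)--(A7), with $M=1$, in which the constraint $\norm{Y_i-A(0)x}\le\epsilon_0$ is infeasible for every $i$.
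\end{proposition}

\begin{proof}
Let $D$ be any dictionary satisfying (A1), (A2) and (A4), for example a large identity matrix. Take coefficients $\pm1$, put $\theta=\epsilon_0$, and let
\[
A^*=\begin{pmatrix}D\\0\end{pmatrix},\qquad A(0)=\begin{pmatrix}D\cos\theta\\D\sin\theta\end{pmatrix}.
\]
The dimension has doubled, and the assumptions persist if $\mu_1$ is multiplied by $\sqrt2$. The initial error is $2\sin(\theta/2)<\epsilon_0$. But the distance from $Y_i$ to the range of $A(0)$ is $\norm{DX_i^*}\sin\theta\ge\sqrt{0.9s}\,\sin\theta>\epsilon_0$.
\end{proof}

\begin{proposition}[Large coefficients spoil the rate]\label{prop:large}
There is a sequence of instances of (A1)--(A7), with $\delta=1/4$ and $A(0)=A^*$, in which the bound $\max_p\min_{z=\pm1}\norm{zA_p(1)-A_p^*}\le\sqrt2\,\epsilon_1$ fails with probability tending to one. This holds both for the algorithm printed in~\cite{AAJN} and for Algorithm~\ref{alg} without step~1.
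\end{proposition}

\begin{proof}
Let $d=r\to\infty$, $A^*=A(0)=I$, $s=\mu_1=2$, $M=r^{1/3}$ and $n=\lceil c_3r^2\log(8r)\rceil$. A non-zero coefficient takes each of the \emph{large} values $M$ and $M/2$ with probability $1/r$. Otherwise it equals the number $a=1-o(1)$ that makes the second moment $1$. The assumptions hold for large $r$, with $m=\Theta(r\log r)$ and $\epsilon_1=O(r^{-1/2})$.

By Chernoff and union bounds, the following hold with probability tending to one. Each atom is used by $(1+o(1))m$ samples, of which $O(\log r)$ have a large coefficient. Each pair of atoms is used by $O(\log r)$ samples. The samples with two large coefficients, whose expected number is $\Theta(\log r)$, have distinct supports, and at least one of them has values $(M,M/2)$.

Since $A(0)=I$, the $\ell_1$ program is soft thresholding, so $X=X(1)$ satisfies $0\le X\le X^*$. In both algorithms the radius and the threshold are below $\norm{Y_i}/100$. Thus the values $(a,a)$ become $(a/\beta,a/\beta)$, where $\beta$ tends to a constant greater than $1$. The values $(M,M/2)$ become $(uM,vM)$, where $u-v=1/2$ and $1/4\le v\le1/2$.

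Put $F=X^*X^+$, $G=XX^\top$ and $C=X^*X^\top$, so that $FG=C$. The counts above give $G_{pp}\sim m/\beta^2$ and $C_{pp}\sim m/\beta$, uniformly in $p$, and the column sums of $G$ are $O(m)$. Suppose that the bound on $A(1)$ holds. Since $A(1)$ is $F$ with normalized columns, the off-diagonal entries of $F$ are $O(f/\sqrt r)$, where $f=\max_p|F_{pp}|$. Hence
\[
C_{qp}=F_{qq}G_{qp}+O(fm/\sqrt r)\qquad\text{for all }p,q.
\]
Taking $p=q$ shows first that $f=O(1)$, and then that $F_{qq}=\beta+o(1)$ for all $q$. In particular, the error term is $o(M^2)$.

Now let $p,q$ be the atoms of a sample with values $(M,M/2)$. Up to $o(M^2)$, we have $G_{pq}=G_{qp}=uvM^2$, $C_{pq}=vM^2$ and $C_{qp}=uM^2/2$. The last display, used in both orders, gives $\beta u=1+o(1)$ and $\beta v=1/2+o(1)$. Subtracting gives $\beta=1+o(1)$, a contradiction.
\end{proof}

\section{Conclusions}

Once the errors are bounded by a fixed envelope, local convergence follows from the three inequalities~\eqref{eq:gram} and the identity~\eqref{eq:key}. With rescaled samples, the guarantee holds over the whole range of (A1)--(A7). Without rescaling, it holds for $M\le\sqrt s$ and can fail for $M=r^{1/3}$. We have not determined where the transition lies.

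\appendix

\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:sparse}}

Write $A=A(t)$, $x=X_i^*$ and $\tau=\tau_i$. For every $v$ we have $\norm{(A-A^*)v}\le\epsilon_t\norm v_1$. In particular,
\[
\norm{Y_i-Ax}\le\sqrt s\,\epsilon_t\norm x\le2\tau
\]
by (A1), so $x$ is feasible. Also $\norm{(A-A^*)v}\le0.01\norm v$ for $2s$-sparse $v$, by~\eqref{eq:params}. Together with (A1), this shows that the Gram matrix of any $2s$ columns of $A$ is within $1/8$ of the identity in norm.

Let $h=\widehat X_i-x$, so that $\norm{Ah}\le4\tau$. Split $h=h_0+h_1+\cdots$ into blocks of $s$ coordinates, in decreasing order of magnitude. Since $\norm{x+h}_1\le\norm x_1$, at least half of the $\ell_1$ mass of $h$ lies on the support of $x$, and so $\norm h_1\le2\norm{h_0}_1$. Hence
\[
\sum_{j\ge1}\norm{h_j}\le\sum_{j\ge1}\frac{\norm{h_{j-1}}_1}{\sqrt s}\le\frac{\norm h_1}{\sqrt s}\le2\norm{h_0},
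\]
and therefore
\[
\tfrac98\norm{h_0}\cdot4\tau\ \ge\ \langle Ah_0,Ah\rangle\ \ge\ \tfrac78\norm{h_0}^2-\tfrac18\norm{h_0}\sum_{j\ge1}\norm{h_j}\ \ge\ \tfrac58\norm{h_0}^2 .
\]
It follows that $\norm h_\infty\le\norm{h_0}\le9\tau$. Step~4 thus erases every entry outside the support of $x$. On the support, it leaves an error of at most $18\tau\le20\sqrt s\,\epsilon_t\norm x\le20s\epsilon_tW_{pi}$. \qed

\subsection{Proof of Lemma~\ref{lem:gram}}

We use Bernstein's inequality~\cite[Chapter~2]{BLM}: the average of $n$ independent copies of a random variable $Z$ with $|Z|\le K$ differs from $\E Z$ by more than $u$ with probability at most
\[
2\exp\Bigl(-\frac{nu^2}{2\E Z^2+4Ku/3}\Bigr).
\]

Step~1 replaces a column $x$ by $\sqrt s\,x/\norm{A^*x}$. By (A1), this differs from $\sqrt s\,x/\norm x$ by a factor whose square lies in $[1/1.1,\,1/0.9]$, and the envelope scales by the same factor. We may therefore work with the columns $\sqrt s\,x/\norm x$, provided we prove~\eqref{eq:gram} with the constants $0.7$ and $2.2$ in place of $1/2$ and $3$.

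Let $x$ now denote such a normalized column, and put $K=s$. If step~1 is omitted, let $x$ be an original column, and put $K=\max(s,M^2)$. In both cases $n\ge c_3(K/s)r^2\log(2r/\delta)$, the coordinates of $x$ are exchangeable, $\E\norm x^2=s$ and $\E\norm x^4\le2sK$. The envelope $w$ of $x$ is $s$-sparse, with $\norm w_\infty=\norm x_\infty$ and $\norm w^2\le2\norm x^2$. Thus
\begin{equation}\label{eq:w}
|x|\le w,\qquad\norm w_\infty^2\le K,\qquad\E\norm w^2\le2s,\qquad\E\norm w^4\le8sK .
\end{equation}

\paragraph{Means:}
By exchangeability and $\norm w_1^2\le s\norm w^2$, we have for $p\ne q$
\[
\E x_p^2=\frac sr,\qquad\E w_p^2\le\frac{2s}r,\qquad
\E x_px_q\le\E w_pw_q=\frac{\E(\norm w_1^2-\norm w^2)}{r(r-1)}\le\frac{2s(s-1)}{r(r-1)}\le\frac{2s^2}{r^2}.
\]
Moreover $\E x_px_q\ge0$. This is clear if $s=1$, and it follows from independence for an original column. For a normalized column, let $\xi=(\xi_1,\ldots,\xi_s)$ be the original non-zero values. Then
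\[
\E\frac{\xi_1\xi_2}{\norm\xi^2}=\int_0^\infty\E\bigl[\xi_1\xi_2e^{-\lambda\norm\xi^2}\bigr]\,d\lambda
=\int_0^\infty\bigl(\E\,\xi_1e^{-\lambda\xi_1^2}\bigr)^2\bigl(\E\,e^{-\lambda\xi_1^2}\bigr)^{s-2}\,d\lambda\ \ge\ 0,
\]
where Fubini's theorem applies because $|\xi_1\xi_2|\le\norm\xi^2$.

\paragraph{Deviations:}
Let $Z$ be $x_px_q$ or $w_pw_q$, so that $|Z|\le K$. If $p=q$, then $\E Z^2\le\E\norm w^4/r$, and we take $u=s/(8r)$. If $p\ne q$, then $\E Z^2\le\E\norm w^4/(r(r-1))$, and we take $u=s/(8r^2)$. In both cases $\E Z^2\le128Ku$ by~\eqref{eq:w}, so Bernstein's bound is at most
\[
2\exp\Bigl(-\frac{nu}{258K}\Bigr)\le2\exp\Bigl(-\frac{ns}{2064Kr^2}\Bigr)\le2\Bigl(\frac\delta{2r}\Bigr)^2 .
\]
Take a union bound over the $2r^2$ choices of $Z$. With probability at least $1-\delta$, every entry of $X^*X^{*\top}$ and of $WW^\top$ is within $m/8$ of its mean on the diagonal, and within $m/(8r)$ of its mean elsewhere.

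This gives both bounds on $WW^\top$, with constant $2+1/8<2.2$. It also shows, by row sums, that $X^*X^{*\top}$ is within $m/4$ of its mean in norm. That mean is $(m-b)I+b\mathbf 1\mathbf 1^\top$ with $0\le b\le2ms/r\le m/20$. Hence $X^*X^{*\top}\succeq0.7\,mI$. \qed

\paragraph{Other sparse solvers:}
The simplification does not depend on our choice of radius. Suppose that a solver, run on the original samples, has the guarantee asserted in~\cite[Lemma~3.1]{AAJN}: its errors lie on the true support and are at most $9s\epsilon_t$ in magnitude. Take instead $W_{pi}=\max(|X^*_{pi}|,1)$ on the support. Then $\norm w^2\le\norm x^2+s$, so~\eqref{eq:w} still holds, and so does~\eqref{eq:env}. The argument of Section~\ref{sec:proof} then proves the second case of Theorem~\ref{thm:main} for that solver.

\end{document}
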